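# Halving hyperplanes and exact query bounds for median hyperplanes in normed spaces

Claude

*Autonomous unpublished manuscript*

**Abstract:** A median hyperplane of $M$ points $x_m\in R^n$ with positive weights $w_m$ minimizes

$$f(H)=\sum_{m=1}^M w_m\,d(x_m,H),$$

where $d$ comes from a norm. Martini and Schöbel find one in $O(M^n)$ steps by running through the hyperplanes spanned by the points. They ask how many of these can be halving, and suggest that the halving property might lead to a faster method.

For $n\ge3$ and every $M>n$ we give a weighted set for which all $\binom Mn$ spanned hyperplanes are halving. Every non-empty family of them is the set of median hyperplanes for some smooth norm. If the norm is accessible only through distance evaluations, then for every full-dimensional point set the number of evaluations needed equals the number of spanned halving hyperplanes. For $n\ge 3$ the worst case is therefore exactly $\binom Mn$. Finally, for each $n\ge2$ there are fixed smooth norms for which every deterministic program with rational constants needs $(1-o(1))\binom Mn$ evaluations in the worst case, even if it is written for that norm alone.

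## 1 Introduction

Let $\mathcal X=\{x_1,\dots,x_M\}\subset R^n$, $n\ge 2$, be a set of demand points with positive weights $w_m$ and $\mathrm{aff}(\mathcal X)=R^n$. Let $\gamma$ be a norm with unit ball $B$, and put $d(x,H)=\min_{z\in H}\gamma(z-x)$. Martini and Schöbel [MS, Theorem 3] proved two criteria for the minimizers of $f$: one of them contains $n$ affinely independent demand points, and none has more than half of the weight strictly on one side. We study how much can be gained from these criteria. This can be viewed from three directions:

1. In *location theory* and *robust regression*, such criteria reduce a continuous problem to a finite list. One wants the shortest list that serves all norms.

2. In *discrete geometry*, the length of this list is a weighted version of the number of halving hyperplanes. Whether it can be of order $M^n$ is asked at the end of Section 2 of [MS].

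3. In *computational geometry*, the first criterion gives an $O(M^n)$ algorithm if a distance can be evaluated in constant time. Section 5 of [MS] suggests that the second criterion might allow an improvement.

We write $W$ for the total weight. For a hyperplane $H$, let $w(H^+)$ and $w(H^-)$ be the weights in its two open halfspaces.

**Definition 1** ([MS]) *A hyperplane $H$ is halving if $w(H^+)<W/2$ and $w(H^-)<W/2$. It is pseudo-halving if both inequalities hold weakly.*

**Definition 2** *A hyperplane is spanned if it contains $n$ affinely independent demand points. A candidate is a spanned halving hyperplane, and $h(\mathcal X)$ is the number of candidates.*

Clearly $h(\mathcal X)\le\binom Mn$. In our lower bounds an algorithm is charged only for its access to the norm.

**Definition 3** *An evaluation returns the exact value of $\gamma(v)$ for one chosen vector $v$, or of $d(x,H)$ for one chosen point $x$ and hyperplane $H$. The choices may depend on the input and on all earlier answers.*

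Section 2 reviews earlier work. Section 3 gives sets with $h(\mathcal X)=\binom Mn$ for $n\ge3$. In Section 4 we show that the median hyperplanes can be prescribed freely among the candidates by choosing a smooth norm. Section 5 determines the number of evaluations needed when the norm is unknown, and Section 6 treats programs written for a single norm. The last section discusses the limits of these results.

## 2 Earlier results on halving hyperplanes in $R^n$

For equal weights and points in general position, few of the spanned hyperplanes are halving. In the plane there are $O(M^{4/3})$ of them [Dey98], and a recent preprint [Ope26] lowers this exponent by an unspecified constant. In $R^n$ there are $O(M^{n-\epsilon_n})$ for some $\epsilon_n>0$ [ZV92], while $M^{n-1}e^{\Omega(\sqrt{\log M})}$ can occur [Tót01].

For arbitrary weights, the closest work concerns zonotopes. As Section 4 explains, the candidates correspond to the pairs of opposite facets of a central hyperplane section of an $(n+1)$-dimensional zonotope with $M$ generators. Such sections appear as sets of centroids in [BEG+95] and as zonoid regions in [KM97].

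Eppstein [Epp97] found three-dimensional zonotopes with sections of quadratic size. Rörig, Witte and Ziegler [RWZ09, Theorem 4.4] constructed, for $N=4k+1$, zonotopes in $R^{n+1}$ with $M=nN$ generators and a central planar section with at least $2N^n+2N^{n-1}$ vertices. Extending the plane to a hyperplane and perturbing gives weighted sets with at least $(M/n)^n$ candidates. So the order of magnitude asked for in [MS] is implicit in [RWZ09]. This bound is asymptotically a fraction $n!/n^n$ of $\binom Mn$. We show that for $n\ge3$ not a single spanned hyperplane need be lost.

On the algorithmic side, [MS] quotes the lower bound $\Omega(M\log M)$ of [YKII88] for the Euclidean plane. We know of no published lower bound of order $M^n$ for median hyperplanes. Hiding a small change of a convex body from finitely many queries is a standard technique, see for example [BF87]. Section 6 combines it with diagonalization in the manner of [BGS75]. No complexity hypothesis is used.

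## 3 Point sets with many halving hyperplanes in $R^n$

Let $M\ge n+1$ and $t=(n+1)!$. We take

$$x_m=(-1)^m\,(t^m,t^{2m},\dots,t^{nm}),\qquad 
w_m=\begin{cases}3\cdot2^{m-1}&\text{if } m<M,\\ 2^{M-1}&\text{if } m=M.\end{cases}\tag{1}$$

Alternating signs on the moment curve go back to Gale [Gal56]. The sign pattern below is of the kind studied by Lawrence and Weinberg [LW81]. For an $n$-element set $S\subset\{1,\dots,M\}$, put $H_S=\mathrm{aff}\{x_i:i\in S\}$ and $w(S)=\sum_{i\in S}w_i$.

**Lemma 1** *Any $n+1$ of the points (1) are affinely independent. The sides of $H_S$ can be labelled $\pm1$ so that each $x_j$ with $j\notin S$ and $j>\min S$ lies on the side*

$$\sigma(j)=(-1)^{\,j+|\{i\in S:\ i>j\}|}.$$

**Proof:** For $k_0<k_1<\dots<k_n$, expand the determinant with rows $(1,x_{k_0}),\dots,(1,x_{k_n})$. A permutation $\pi$ of $\{0,\dots,n\}$ contributes $\pm t^{\sum_i\pi(i)k_i}$. By the rearrangement inequality, the identity has a strictly larger exponent than every other permutation. Each of the other $t-1$ terms is therefore smaller in absolute value by a factor of at least $t$. Hence the determinant is non-zero and has the sign $(-1)^{k_1+\dots+k_n}$.

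The side of $x_j$ is given by the determinant whose rows are those of $S$ in increasing order, followed by $(1,x_j)$. Sorting the rows takes $|\{i\in S:i>j\}|$ transpositions. For $j>\min S$, the sign of the sorted determinant is $(-1)^j$ times a sign depending only on $S$. q.e.d.

**Lemma 2** *For $1\le k\le M-1$ the weights (1) satisfy*

$$\sum_{j>k}(-1)^jw_j=(-1)^{k+1}2^k\qquad\text{and}\qquad\sum_{j<k}w_j<w_k.$$

**Proof:** We have $w_j=2^{j-1}+2^j$ for $j<M$ and $w_M=2^{M-1}$, so the first sum telescopes. The second sum equals $w_k-3$. q.e.d.

Thus the points with index above $k$ cancel to less than $w_k$ whenever they lie on alternating sides of a hyperplane.

**Theorem 1** *Let $M\ge n+1$.*

1. *For $n\ge3$, every hyperplane spanned by the set (1) is halving. Hence the maximum of $h(\mathcal X)$ over all weighted sets of $M$ points is $\binom Mn$.*
2. *For $n=2$, the set (1) has at least $\binom{M-1}2$ candidates, and no weighted set of $M\ge5$ points has $\binom M2$.*

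**Proof:** Let $\sigma(j)=\pm1$ be the side of $H_S$ containing $x_j$, for all $j\notin S$, and put $\Delta=\sum_{j\notin S}\sigma(j)w_j$. The two sides have the weights $(W-w(S)\pm\Delta)/2$. So $H_S$ is halving if and only if $|\Delta|<w(S)$.

We prove this inequality whenever $S'=S\setminus\{M\}$ has at least two elements. Let $k=\max S'$, so that $\min S<k<M$. We use the labels of Lemma 1, exchanged if $M\in S$. Then

$$\sigma(j)=(-1)^{\,j+|\{i\in S':\ i>j\}|}\qquad\text{for } j\notin S,\ j>\min S.$$

In particular $\sigma(j)=(-1)^j$ for $j>k$, $j\notin S$. Put

$$\Delta'=(-1)^{k+1}2^k+\sum_{j<k,\ j\notin S}\sigma(j)w_j .$$

By Lemma 2 we have $\Delta=\Delta'$ if $M\notin S$, and $\Delta=\Delta'-(-1)^Mw_M$ if $M\in S$. In both cases it suffices to show that $|\Delta'|<w(S')$.

*Case 1:* $k-1\in S$. Then

$$|\Delta'|\le2^k+\sum_{j<k-1}w_j<w_k+w_{k-1}\le w(S').$$

*Case 2:* $k-1\notin S$. Then $k-1>\min S$, so $\sigma(k-1)=(-1)^k$. Since $w_{k-1}<2^k$, we get

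$$|\Delta'|\le(2^k-w_{k-1})+\sum_{j<k-1}w_j<2^k<w_k\le w(S').$$

*ad 1:* For $n\ge3$ every $S$ has $|S'|\ge2$. The hyperplanes $H_S$ are distinct by Lemma 1.

*ad 2:* For $n=2$ the argument covers all $S$ with $M\notin S$. Now suppose that some planar set with $M\ge5$ has $\binom M2$ candidates. Then no three of its points are collinear, and the two ends of each edge of the convex hull together weigh more than $W/2$. No two edges can be disjoint, so the hull is a triangle. A line through two interior points has two vertices of the triangle on one side and is not halving, a contradiction. q.e.d.

## 4 Prescribing median hyperplanes in normed spaces

We return to an arbitrary weighted set $\mathcal X$. Let $\gamma^\circ(u)=\max_{z\in B}\langle u,z\rangle$ be the dual norm, and let $B^\circ$ be its unit ball. For $H_{u,b}=\{x:\langle u,x\rangle=b\}$ we have the well-known formula

$$d(x,H_{u,b})=\frac{|\langle u,x\rangle-b|}{\gamma^\circ(u)},\tag{2}$$

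see for example [PC01]. Define

$$\Phi(u,b)=\sum_m w_m|\langle u,x_m\rangle-b|,\qquad g(u)=\min_b\Phi(u,b),\qquad K=\{u:g(u)\le1\}.$$

Since $\mathrm{aff}(\mathcal X)=R^n$, the function $\Phi$ is a polyhedral norm on $R^{n+1}$. The set $K$ is a projection of its unit ball, and hence a centrally symmetric $n$-polytope. Let $P=K^\circ$ be the polar polytope, whose support function is $g$. Neither $K$ nor $P$ depends on $\gamma$.

**Lemma 3** *For each candidate $H$ choose a normal vector $u_H$ with $g(u_H)=1$. Then $H\mapsto\{u_H,-u_H\}$ is a bijection from the candidates to the pairs of opposite vertices of $K$.*

**Proof:** Let $u\neq0$ and $H=H_{u,b}$. The right and left derivatives of $\Phi(u,\cdot)$ at $b$ are $W-2w(H^+)$ and $2w(H^-)-W$. So $b$ is a minimizer exactly when $H$ is pseudo-halving, and the only minimizer exactly when $H$ is halving. In particular, distinct candidates are not parallel.

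Let $H=H_{u,b}$ be a candidate with $g(u)=1$, and suppose that $u=(u'+u'')/2$ with $u',u''\in K$. Let $b',b''$ be minimizers for $u',u''$. Then

$$1\le\Phi\Big(u,\frac{b'+b''}2\Big)\le\frac{\Phi(u',b')+\Phi(u'',b'')}2\le1 .$$

Hence $b=(b'+b'')/2$, and the triangle inequality is an equality in every summand. For $x_m\in H$ this forces $\langle u',x_m\rangle=b'$ and $\langle u'',x_m\rangle=b''$. As $H$ is spanned, $u'$ and $u''$ are multiples of $u$. They lie in $K$ and have the mean $u$, so both equal $u$. Thus $u$ is a vertex.

Conversely, let $u$ be a vertex, $b$ a minimizer and $H=H_{u,b}$. If the minimizers form a non-degenerate interval, take $b$ in its interior; then $H$ contains no demand point. Consider the linear space

$$L=\{(u',b'):\langle u',x_m\rangle=b'\text{ for all }x_m\in H\}.$$

Near $(u,b)$, the restriction of $\Phi$ to $L$ agrees with a non-zero linear form. For $(u',b')$ in its kernel we have $u\pm su'\in K$ for small $s>0$, and therefore $u'=0$. So the kernel has dimension at most $1$, and $\dim L\le 2<n+1$.

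It follows that $H$ contains a demand point, so the minimizer is unique and $H$ is halving. Moreover, $(0,b')\in L$ now implies $b'=0$. Hence the kernel is trivial and $\dim L=1$, which means that $H$ is spanned. q.e.d.

By polarity, the facets of $P$ are the sets $\pm F_H$, where $H$ is a candidate and

$$F_H=\{z\in P:\langle u_H,z\rangle=1\}.$$

The function $\Phi$ is the support function of the zonotope $\sum_m[-v_m,v_m]$ with $v_m=w_m(x_m,-1)$. So $P$ is the section of this zonotope with $R^n\times\{0\}$, which is the correspondence used in Section 2.

A norm is *smooth* if $B$ has only one supporting hyperplane at each boundary point, or equivalently, if $B^\circ$ is strictly convex. The next lemma is essentially known from [MS], [MS99] and [PC01]. We need it in the following form.

**Lemma 4** *For every norm, $f(H)=1/\gamma^\circ(u_H)$ holds for all candidates $H$, and some candidate is a median hyperplane. For a smooth norm, every median hyperplane is a candidate.*

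**Proof:** By (2) we have $f(H_{u,b})\ge g(u)/\gamma^\circ(u)$, with equality exactly when $b$ minimizes $\Phi(u,\cdot)$. So minimizing $f$ amounts to maximizing the convex function $\gamma^\circ$ over $K$. The maximum is attained at a vertex, and only at vertices if $B^\circ$ is strictly convex. Now apply Lemma 3. q.e.d.

Let $\mathcal B$ be the class of origin-symmetric bodies that are convex hulls of finitely many Euclidean balls of positive radius. It is dense among all unit balls in the Hausdorff metric. Every boundary point of a body $B\in\mathcal B$ lies in a Euclidean ball contained in $B$, namely a convex combination of the given balls. Hence $B$ is smooth.

An *inner ball at $z$* of a convex body is a Euclidean ball that lies in the body and meets its boundary only in $z$. Arbitrarily small inner balls exist at every boundary point of a body in $\mathcal B$, and at every relative interior point of a facet of $P$.

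For a non-empty family $\mathcal F$ of candidates, choose a point $z_H$ in the relative interior of each $F_H$, $H\in\mathcal F$, and an inner ball $\beta_H$ of $P$ at $z_H$. Put

$$B_{\mathcal F}=\mathrm{conv}\bigcup_{H\in\mathcal F}(\beta_H\cup-\beta_H).\tag{3}$$

Then $B_{\mathcal F}\in\mathcal B$ and $B_{\mathcal F}\subset P$. The intersection $B_{\mathcal F}\cap F_H$ is $\{z_H\}$ for $H\in\mathcal F$, and it is empty for the other candidates.

**Theorem 2**

1. *A family of hyperplanes is the set of all median hyperplanes of $\mathcal X$ for some smooth norm if and only if it is a non-empty family of candidates.*
2. *For $n\ge3$, every non-empty family of hyperplanes spanned by the set (1) arises in this way. In particular, the maximum number of median hyperplanes, over all smooth norms and all full-dimensional weighted sets of $M$ points, is $\binom Mn$.*

**Proof:** *ad 1:* Necessity is Lemma 4. For the unit ball $B_{\mathcal F}$ we have $\gamma^\circ(u_H)=1$ for $H\in\mathcal F$, and $\gamma^\circ(u_H)<1$ for the other candidates. By Lemma 4 the median hyperplanes are exactly the members of $\mathcal F$.

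*ad 2:* Combine the first part with Theorem 1. q.e.d.

So the candidates form the unique smallest list that contains a median hyperplane for every norm.

## 5 Lower bounds for general norms

A *contact pair* of a unit ball $B$ is a pair $(z,u)$ with $z\in B$, $u\in B^\circ$ and $\langle u,z\rangle=1$. These conditions imply $\gamma(z)=\gamma^\circ(u)=1$.

We assign a contact pair to each evaluation. For $\gamma(v)$ with $v\ne0$ we take one with $z=v/\gamma(v)$. For $d(x,H)$ we take one with $u$ normal to $H$. By homogeneity and (2), every unit ball having this contact pair gives the same answer. We say that $(z,u)$ *tests* the candidate $H$ if $u=\pm u_H$. A pair tests at most one candidate.

**Lemma 5** *Let $B\in\mathcal B$ with $B\subset P$. Let $H\ne H'$ be candidates such that $B\cap F_H$ is a single point and $B\cap F_{H'}\ne\emptyset$. Let $C$ be a finite set of contact pairs of $B$, none of which tests $H$. Then there are bodies $B^+,B^-\in\mathcal B$, arbitrarily close to $B$ and having all the contact pairs in $C$, such that*

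1. *$H$ is the only median hyperplane for $B^+$, and*
2. *$H$ is not a median hyperplane for $B^-$.*

**Proof:** Write $B\cap F_H=\{z_H\}$. As $B$ is smooth,

$$|\langle u,z_H\rangle|<1\qquad\text{for all }u\in B^\circ\setminus\{u_H,-u_H\}.\tag{4}$$

This applies to every $u$ occurring in $C$. It also applies to the normals of all other candidates, since $K\subset B^\circ$.

*ad 1:* Let $B^+$ be the convex hull of $B$ and the two Euclidean balls of radius $\delta$ about $\pm z_H$. For small $\delta>0$, the finitely many vectors just mentioned belong to $(B^+)^\circ$ by (4). As $B\subset B^+$, the pairs in $C$ remain contact pairs. The new dual norm exceeds $1$ at $u_H$ and is at most $1$ at the normals of the other candidates. Lemma 4 gives the claim.

*ad 2:* Add to $C$ a pair $(z',u_{H'})$ with $z'\in B\cap F_{H'}$. By (4), no pair $(z,u)\in C$ has $z=\pm z_H$. Take an inner ball of $B$ at each of these points $z$. Let $B^-$ be the convex hull of these balls, their reflections in the origin, and $(1-\delta)B$.

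Since $B^-\subset B$ and $B^-$ contains the points $z$, the pairs in $C$ remain contact pairs. None of the sets generating $B^-$ contains $z_H$, which is the only point of $B$ with $\langle u_H,\cdot\rangle=1$. So the new dual norm is less than $1$ at $u_H$ and equal to $1$ at $u_{H'}$. Hence $f(H)>f(H')$. q.e.d.

**Theorem 3** *Fix a weighted set $\mathcal X$ with $\mathrm{aff}(\mathcal X)=R^n$, and let $h=h(\mathcal X)$. Consider algorithms that know the points and weights but have access to the norm only through evaluations.*

1. *For every norm, $h$ evaluations suffice to find a median hyperplane.*
2. *A deterministic algorithm that finds one for every smooth norm makes at least $h$ evaluations for some smooth norm.*
3. *If a randomized algorithm makes at most $q$ evaluations and succeeds with probability at least $p$ for every smooth norm, then $q\ge ph-1$.*

**Proof:** *ad 1:* By (2), one evaluation gives $\gamma^\circ(u_H)$. Lemma 4 then identifies a median hyperplane.

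*ad 2:* Since $K$ is $n$-dimensional, $h\ge n\ge2$. Let $B$ be the body (3) for the family of all candidates. Suppose that for this unit ball the algorithm returns $H^*$ after fewer than $h$ evaluations. Let $C$ consist of their contact pairs. Some candidate $H$ is not tested, and Lemma 5 applies. The algorithm receives the same answers for $B^+$ and for $B^-$, so it returns $H^*$ in both cases. This is wrong for $B^+$ if $H^*\neq H$, and wrong for $B^-$ if $H^*=H$.

*ad 3:* Run the algorithm with the same $B$. In every run, at least $h-q-1$ candidates are neither tested nor returned. So some fixed candidate $H$ has this property with probability at least $1-(q+1)/h$. Each such run fails for the body $B^+$ belonging to $H$, for all sufficiently small $\delta$. Letting $\delta\to0$ gives $1-p\ge1-(q+1)/h$. q.e.d.

Together with Theorem 1 this gives the worst case.

**Corollary 1** *For $n\ge3$ and $M\ge n+1$, the worst-case number of evaluations needed to find a median hyperplane of $M$ weighted points deterministically, under an unknown norm, is exactly $\binom Mn$. For $n=2$ it lies between $\binom{M-1}2$ and $\binom M2$. Both statements remain true if the norm is known to be smooth.*

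Theorem 3 also applies to equal weights. There the point sets of [Tót01] require $M^{n-1}e^{\Omega(\sqrt{\log M})}$ evaluations. So for unknown norms, time $O(M\log M)$ is impossible even in the unweighted planar case.

## 6 Lower bound for a fixed norm

In Section 5 the difficult norm depends on the point set. Usually, however, the normed space is fixed and an algorithm may be designed for it. To cover this case, we first show that many candidates can be made optimal by changing a given unit ball near one pair of opposite points. This costs $n$ additional demand points.

**Lemma 6** *Let $B\in\mathcal B$, let $C$ be a finite set of contact pairs of $B$, and let $M\ge2n+2$. Arbitrarily close to $B$ there is a body $B'\in\mathcal B$ for which one can find a weighted set of $M$ points, with polytope $P$, and a family $\mathcal F$ of at least $\binom{M-n-1}n$ of its candidates such that*

1. *$B'\subset P$, and $B'\cap F_H$ is a single point for every $H\in\mathcal F$;*
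2. *the pairs in $C$ are contact pairs of $B'$ and test no member of $\mathcal F$.*

**Proof:** Choose a contact pair $(z_0,u_0)$ of $B$ with $u_0\ne\pm u$ for all $(z,u)\in C$. By smoothness, $|\langle u,z_0\rangle|<1$ for these $u$. Let $U$ be an open Euclidean ball about $z_0$, as small as we please, on which these strict inequalities still hold. Fix $\eta>0$ with $z_1=(1+\eta)z_0\in U$.

*Step 1: a parallelotope around $B$ with a vertex at $z_1$.* Let $c_1,\dots,c_n$ be the vertices of an $(n-1)$-simplex in $u_0^\perp$ with $\sum_i c_i=0$. For $\Lambda>0$ put

$$a_i=z_1/n+\Lambda c_i,\qquad Z=\sum_{i=1}^n[-a_i,a_i].$$

Then $Z$ contains the bipyramid spanned by $\pm z_1$ and the points $\Lambda(c_i-c_j)$. As $\Lambda$ grows, the interiors of these bipyramids increase and exhaust the open slab $|\langle u_0,\cdot\rangle|<1+\eta$, which contains $B$. So we can fix $\Lambda$ with $B\subset\mathrm{int}\,Z$. All $\langle u_0,a_i\rangle$ are positive. Hence for every $u$ near $u_0$, the only maximizer of $\langle u,\cdot\rangle$ on $Z$ is $\sum_ia_i=z_1$.

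*Step 2: many almost parallel candidates.* Take the set (1) with $M-n$ points, and let $\mathcal F$ be its family of candidates. By Theorem 1, $|\mathcal F|\ge\binom{M-n-1}n$. We transform this set by invertible linear maps, which preserve candidates.

First rotate it so that no member of $\mathcal F$ is parallel to $z_0$. Then apply the map that fixes $u_0^\perp$ pointwise and sends $z_0$ to $\epsilon z_0$. As $\epsilon\to0$, the suitably oriented normal directions of all members of $\mathcal F$ tend to that of $u_0$. Fix $\epsilon$ so that each of these normals is maximized on $Z$ only at $z_1$. Finally, shrink the set towards the origin until its polytope $P_0$ satisfies $z_1+P_0\subset U$.

*Step 3: adding $n$ distant points.* Add the points $ra_1,\dots,ra_n$, each of weight $1/r$. For large $r$ the members of $\mathcal F$ remain candidates, since halving is defined by strict inequalities. Let $\Phi_0$ be the function $\Phi$ of the set from Step 2. The polytope $P_r$ of the enlarged set has the support function

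$$g_r(u)=\min_b\Big(\Phi_0(u,b)+\sum_{i=1}^n|\langle u,a_i\rangle-b/r|\Big).$$

For unit vectors $u$ the minimizers $b$ are bounded independently of $r$, because $\Phi_0$ is a norm and the value at $b=0$ does not depend on $r$. Thus $P_r\to P_0+Z$ as $r\to\infty$. In particular, $B\subset\mathrm{int}\,P_r$ for large $r$.

For $H\in\mathcal F$, the facet $F_H$ of $P_r$ has a normal direction independent of $r$. Every limit of points of these facets lies in the face of $P_0+Z$ in that direction, and this face is contained in $z_1+P_0\subset U$. So we can fix $r$ such that $P=P_r$ satisfies

$$B\subset\mathrm{int}\,P\qquad\text{and}\qquad F_H\subset U\quad\text{for all }H\in\mathcal F.$$

*Step 4: the new unit ball.* Form the body $B_{\mathcal F}$ of (3) with inner balls $\beta_H\subset U$, and put $B'=\mathrm{conv}(B\cup B_{\mathcal F})$. This body is close to $B$ because $U$ is small, and it has the first property. By the choice of $U$, the pairs in $C$ are contact pairs of $B'$. For $(z,u)\in C$ we have $z\in B\subset\mathrm{int}\,P$. Hence $|\langle u_H,z\rangle|<1=\langle u,z\rangle$, so this pair tests no candidate. q.e.d.

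An arbitrary rule for a single norm could have all the answers built in, so some restriction on the algorithms is necessary. We assume only that they belong to a given countable family. An example is the family of all real RAM programs with rational constants and an instruction for evaluations.

**Theorem 4** *Let $n\ge2$, and let $\mathcal A$ be a countable family of deterministic algorithms that access the norm through evaluations. Arbitrarily close to every norm on $R^n$ there is a smooth norm $\gamma$ with the following property. If $A\in\mathcal A$ finds a median hyperplane with respect to $\gamma$ for every weighted point set, then for every $M\ge2n+2$ there is a weighted set of $M$ points on which $A$ makes at least*

$$\binom{M-n-1}{n}=\big(1-O(1/M)\big)\binom Mn$$

*evaluations.*

**Proof:** List all pairs $(A,M)$ with $A\in\mathcal A$ and $M\ge2n+2$ as $(A_s,M_s)$, $s=1,2,\dots$, and put $q_s=\binom{M_s-n-1}n$. We construct bodies $B_s\in\mathcal B$, finite sets $C_s\supset C_{s-1}$ of contact pairs of $B_s$, and compact neighbourhoods $\mathcal N_s\subset\mathcal N_{s-1}$ of $B_s$ in the space of unit balls. We start with a body $B_0\in\mathcal B$ near the given unit ball, a small compact neighbourhood $\mathcal N_0$ of it, and $C_0=\emptyset$.

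In step $s$, apply Lemma 6 to $B_{s-1}$, $C_{s-1}$ and $M_s$. This gives a body $B'$ in the interior of $\mathcal N_{s-1}$, a weighted set $\mathcal X_s$, and a family $\mathcal F$ with $|\mathcal F|\ge q_s\ge2$. Run $A_s$ on $\mathcal X_s$ with the unit ball $B'$, and interrupt it if it completes $q_s$ evaluations. Let $C_s$ consist of $C_{s-1}$ and the contact pairs of the evaluations made.

*Case 1:* The run is interrupted, or it never returns a hyperplane. Put $B_s=B'$.

*Case 2:* The run returns a hyperplane $H^*$ after fewer than $q_s$ evaluations. The pairs in $C_{s-1}$ test no member of $\mathcal F$, so some $H\in\mathcal F$ is tested by no pair in $C_s$. Lemma 5 gives a body $B_s\in\mathcal B$ in the interior of $\mathcal N_{s-1}$ that has all the contact pairs in $C_s$ and for which $H^*$ is not a median hyperplane of $\mathcal X_s$.

Now choose $\mathcal N_s$ of diameter at most $1/s$, and so small that every body in it satisfies two conditions:

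(a) Any two outer Euclidean unit normals at a common boundary point have distance less than $1/s$.

(b) If Case 2 occurred, $H^*$ is not a median hyperplane of $\mathcal X_s$.

Condition (a) can be met, since otherwise a limit would give two distinct normals at a boundary point of the smooth body $B_s$. Condition (b) can be met, since the value of $f$ at each hyperplane depends continuously on the unit ball.

The bodies $B_s$ converge to a unit ball $B$ lying in all $\mathcal N_s$. Its norm $\gamma$ is smooth by (a). Being a contact pair is a closed condition, so $B$ has all the contact pairs in $\bigcup_sC_s$. Hence the run of $A_s$ on $\mathcal X_s$ with the norm $\gamma$ agrees with the run considered in step $s$.

If $A_s$ is correct for $\gamma$, it returns a hyperplane, and Case 2 is excluded by (b). So the run was interrupted, and $A_s$ makes at least $q_s$ evaluations. q.e.d.

With one unit of time per evaluation, the $O(M^n)$ algorithm of [MS, Section 5] is therefore optimal in these normed spaces among deterministic real RAM programs with rational constants.

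## 7 Concluding remarks

For $n\ge3$ and arbitrary weights, the halving criterion may exclude none of the spanned hyperplanes. By Theorem 2, no other criterion independent of the norm can then exclude any. In the language of [RWZ09], Theorem 1 and Lemma 3 say that in each dimension $n+1\ge4$ there are zonotopes with any number $M\ge n+1$ of generators in general position that have a central hyperplane section with as many facets as the zonotope itself.

The norms of Theorem 4 are obtained as limits and are not explicit. Our bounds do not determine the time complexity for the Euclidean norm or for $l_p$. Nor can they hold for all norms, since a fixed block norm admits a linear time algorithm [MS, Section 6]. Thus, in the model of Section 6, the norms allowing time $O(M)$ and those requiring time $\Omega(M^n)$ are both dense.

The weights (1) grow exponentially, and by [ZV92] equal weights cannot replace them for large $M$. We do not know whether, for fixed $n\ge3$, integer weights bounded by a polynomial in $M$ can make all $\binom Mn$ spanned hyperplanes halving.
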